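\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\title[Approximation horizon of neural SDEs]{The approximation horizon of neural stochastic differential equations}
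\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine for how long a neural stochastic differential equation of size~$n$ can follow a non-degenerate ergodic diffusion on $\R^k$ driven by the same Brownian motion. For almost every drift of class $C^s$ with positive top Lyapunov exponent~$\lambda$, the optimal mean square error has a cutoff at time $\frac{s+1}{k\lambda}\log n$. It tends to zero before this time, and afterwards to the variance of the stationary solution given the past of the noise. No choice of latent dimension, real weights or Lipschitz activation function improves on this variance in the long run. For $\lambda<0$, neural stochastic differential equations are universal uniformly in time.
\end{abstract}

\maketitle

\section{Introduction}

Neural stochastic differential equations (neural SDEs) are SDEs whose coefficients are neural networks, see~\cite{TR19,KFLL21}. Kwossek, Pr\"omel and Teichmann~\cite{KPT25} proved that they are universal on bounded time intervals. If the networks approximate continuous functions locally uniformly while keeping a fixed linear growth bound, then the solution of every pathwise unique SDE with continuous coefficients of linear growth is an $L^2$-limit of neural SDEs driven by the same Brownian motion. They also point out that, for rectified linear unit (ReLU) networks, the growth bound can be chosen independently of the time horizon~$T$. Their error estimate, in contrast, deteriorates quickly with~$T$: \cite[Proposition~3.6]{KPT25} requires the coefficients to be matched up to $\exp(-cT^2)$ on a ball whose radius grows faster than exponentially.

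This leads us to ask for how long a neural SDE of given size can follow an SDE, and what it can still achieve afterwards. For a bounded trajectory of an ordinary differential equation there is no difficulty, since a piecewise affine function of time with $O(T)$ pieces replays it. A neural SDE, however, has to respond correctly to most paths of the noise. It need not do so by approximating the coefficients, as it may use any number of latent variables.

We answer both questions for dissipative elliptic SDEs on $\R^k$ with drift of class $C^s$ and diffusion coefficient of class $C^{s+1}$, under a non-degeneracy condition on the flow which holds for all drifts if the noise is rich enough. Two numbers matter: the top Lyapunov exponent~$\lambda$, and the mean conditional variance~$\Delta$ of the stationary solution given the past of the noise. Let $e_n(t)$ be the smallest mean square error at time~$t$ among all ReLU neural SDEs of size at most~$n$, where the size counts neurons and binary digits of weights. If $\lambda>0$, then $\Delta>0$ and, for almost every drift in the sense of Definition~\ref{def: ae},
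\begin{equation}\label{eq: cutoff}
  \lim_{n\to\infty} e_n(\lceil A\log n\rceil)=
  \begin{cases}
    0, & 0<A<\frac{s+1}{k\lambda},\\
    \Delta, & A>\frac{s+1}{k\lambda},
  \end{cases}
\end{equation}
see Theorems~\ref{thm: horizon} and~\ref{thm: lower bound}. Thus an error above $\Delta$ can be maintained forever by one neural SDE, whereas any error below $\Delta$ on $[0,T]$ costs the size $\exp((\frac{k\lambda}{s+1}+o(1))T)$. The constant contains $s+1$ rather than $s$ because the noise averages out oscillations of the drift. On an infinite horizon, the lower bound $\Delta$ persists for arbitrary real weights and any Lipschitz activation function. If $\lambda<0$, then $\Delta=0$, and the approximation result of~\cite{KPT25} holds uniformly in time.

Time-uniform approximation by recurrent networks is known under stability or contraction assumptions, see~\cite{HR20,Bis22}, and error bounds for invariant statistics of learned diffusions are given in~\cite{ZHL21}. For neural ordinary differential equations, \cite{LM26} discusses upper bounds that grow exponentially in the horizon and notes the absence of matching lower bounds. We are not aware of an earlier long-time lower bound for neural SDEs. Our proofs use several known ideas. The relation between $\lambda$, the two-point motion and the statistical equilibrium goes back to~\cite{LJ87,BS88,Bax91}, see also~\cite{FGS17}. Stability of SDEs with respect to negative norms of the drift is developed in~\cite{GL22}, and approximation by linear filters with a nonlinear readout in~\cite{BC85,GO20}. Counting networks and randomizing the target on all scales are standard devices, see~\cite{BGKP19} and~\cite[Chapter~3]{GKKW02}. The main new step is Proposition~\ref{prop: separation}. It shows that two solutions whose drifts differ by a fine oscillation reach the mean square distance $2\Delta$ at the time predicted by~$\lambda$.

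\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: stability} contains the setting and the stability estimates. In Section~\ref{sec: upper} we construct the approximating neural SDEs, and in Section~\ref{sec: lower} we prove the matching lower bounds.

\section{Long-time stability of stochastic differential equations}\label{sec: stability}

In this section, we introduce the SDEs to be approximated and estimate how fast perturbations of them grow.

\medskip

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. We denote by $X_t(x)=X^b_t(x)$ the solution of
\begin{equation}\label{eq: sde}
  X_t(x)=x+\int_0^t b(X_u(x))\dd u+\int_0^t\sigma(X_u(x))\dd W_u,\qquad t\geq0,
\end{equation}
by $J_t(x)$ its Jacobian with respect to $x$, and by $P_t$ its transition semigroup. We place the origin at the initial value of interest and write $X_t:=X_t(0)$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_d$, and $a:=\sigma\sigma^\top$. The operator $a:D^2=\sum_{i,j}a_{ij}\partial_i\partial_j$ acts componentwise, and $\|\cdot\|_{C^r}$ is the usual H\"older norm on~$\R^k$. Constants $c,C>0$ may change from line to line.

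\begin{assumption}\label{ass: standing}
  Throughout, $k\geq2$ and $s\geq2$ are integers, and $\sigma\in C^{s+1}(\R^k;\R^{k\times d})$ is a fixed function with $\|\sigma\|_{C^{s+1}}<\infty$ and $a\geq cI$. The drift $b\in C^s(\R^k;\R^k)$ is \textup{admissible}, that is, its derivatives of orders $1,\dots,s$ are bounded and
  \begin{equation}\label{eq: dissipative}
    \langle b(x),x\rangle\leq C-c|x|^2,\qquad x\in\R^k.
  \end{equation}
\end{assumption}

We use the following standard facts, see e.g.~\cite{Kun90,Kha12}. For every $q\geq1$,
\begin{equation}\label{eq: moments}
  \sup_{t\geq0}\E\Big[\sup_{u\in[t,t+1]}|X_u(x)|^q\Big]\leq C_q(1+|x|^q),
\end{equation}
where $C_q$ depends on the coefficients only through~\eqref{eq: dissipative} and $\|\sigma\|_\infty$. For $t>0$ the measures $P_t(x,\cdot)$ are equivalent to the Lebesgue measure and continuous in $x$ in total variation. As $t\to\infty$ they converge in total variation, locally uniformly in $x$, to the invariant law~$\pi$.

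\subsection{Equilibrium variance and Lyapunov exponent}

Let $G_{0,t}:=\int X_t(x)\,\pi(\mathrm{d}x)$, and let $G_{u,t}$ be the same functional of the Brownian motion $W_{u+\cdot}-W_u$. We set
\begin{equation*}
  g_t(x):=\E[|X_t(x)-G_{0,t}|^2],\qquad
  \Delta_t:=\int g_t\dd\pi=\frac12\iint\E[|X_t(x)-X_t(y)|^2]\,\pi(\mathrm{d}x)\pi(\mathrm{d}y).
\end{equation*}
Thus $\Delta_t$ is the error of the best prediction of a stationary solution from the increments of the noise over the last $t$ units of time. It is non-increasing in $t$, and we call
\begin{equation*}
  \Delta=\Delta(b):=\lim_{t\to\infty}\Delta_t
\end{equation*}
the \emph{equilibrium variance}. By the Markov property and~\eqref{eq: moments},
\begin{equation}\label{eq: prediction}
  \E[|X_{u+t}(x)-G_{u,t}|^2]=P_ug_t(x)\to\Delta_t\qquad\text{as }u\to\infty,
\end{equation}
locally uniformly in $x$. In particular, if $\Delta=0$, then
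\begin{equation}\label{eq: synchronization}
  \lim_{t\to\infty}\sup_{x,y\in B}\E[|X_t(x)-X_t(y)|^2]=0\qquad\text{for every ball }B.
\end{equation}

The \emph{projective process} is the Markov process formed by $X_t(x)$ and the line spanned by $J_t(x)v$, where $|v|=1$. The \emph{two-point motion} $(X_t(x),X_t(y))$ is a Markov process on $\cM:=\{(x,y):x\neq y\}$.

\begin{definition}\label{def: regular}
  An admissible drift $b$ is called \textup{regular} if
  \begin{enumerate}
    \item[(R1)] the projective process has a unique invariant probability measure $\nu$, and
    \item[(R2)] $\E[|X_t(x)-X_t(y)|^2]\to2\Delta$ as $t\to\infty$, locally uniformly in $(x,y)\in\cM$.
  \end{enumerate}
\end{definition}

For regular $b$, the top Lyapunov exponent is given by the Furstenberg--Khasminskii formula $\lambda=\lambda(b):=\int Q\dd\nu$, where
\begin{equation*}
  Q(x,v):=\langle v,Db(x)v\rangle+\sum_{j=1}^d\Big(\frac12|D\sigma_j(x)v|^2-\langle v,D\sigma_j(x)v\rangle^2\Big)
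\end{equation*}
is the drift of $\log|J_t(x)v|$. Regularity can be ensured by a condition on $\sigma$ alone.

\begin{lemma}\label{lem: rank}
  Suppose that the $2k\times d$ matrices $\binom{\sigma(x)}{\sigma(y)}$ and $\binom{\sigma(x)}{D\sigma(x)v}$ have rank $2k$ for all $x\neq y$ and $v\neq0$. Then every admissible drift is regular.
\end{lemma}

\begin{proof}
  The projective process and the two-point motion are non-explosive elliptic diffusions on connected manifolds, with locally Lipschitz coefficients. Hence their transition probabilities are mutually equivalent and continuous in total variation in the starting point. By Doob's theorem, see~\cite{KS15}, each has at most one invariant probability measure, and if there is one, the transition probabilities converge to it in total variation. The convergence is locally uniform by equicontinuity. The projective process has an invariant probability measure by~\eqref{eq: moments}, so (R1) holds.

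  If $\Delta=0$, then (R2) follows from~\eqref{eq: synchronization}. Let $\Delta>0$ and start the two-point motion from $\pi\otimes\pi$. Its time-averaged laws have marginals $\pi$, so they have a limit point on $\R^{2k}$. This limit is invariant and integrates $|x-y|^2$ to $2\Delta$. Its normalized restriction to $\cM$ is therefore an invariant probability measure $\pi_2$ on $\cM$. By Doob's theorem and~\eqref{eq: moments}, $\E[|X_t(x)-X_t(y)|^2]\to\int|x'-y'|^2\dd\pi_2(x',y')$ locally uniformly on $\cM$. Integrating against $\pi\otimes\pi$ identifies the limit as $2\Delta$.
\end{proof}

\begin{remark}\label{rem: example}
  Both signs of $\lambda$ occur. Let $k=2$, let $n_1,n_2,n_3$ be unit vectors at the angles $0,\pi/3,2\pi/3$, and let the columns of $\sigma$ be the two coordinate vectors and
  \begin{equation*}
    n_i^\perp\cos(r\langle n_i,x\rangle),\qquad n_i^\perp\sin(r\langle n_i,x\rangle),\qquad i=1,2,3,\quad r\in\{1,\sqrt2\}.
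  \end{equation*}
  A non-zero vector is orthogonal to at most one $n_i$, and the two frequencies are incommensurable. So $\sigma(x)-\sigma(y)$ and $D\sigma(x)v$ have rank~$2$, and Lemma~\ref{lem: rank} applies. From $\sum_i\langle n_i,v\rangle^2=\frac32$ and $\sum_i\langle n_i,v\rangle^2\langle n_i^\perp,v\rangle^2=\frac38$ we get $Q(x,v)=\langle v,Db(x)v\rangle+\frac98$. Hence $\lambda>0$ for all admissible drifts that are $C^1$-close to $b(x)=-x$, and $\lambda<0$ for those close to $b(x)=-2x$.
\end{remark}

\subsection{Growth of perturbations}

The next two lemmas adapt the Lyapunov function technique of~\cite{BS88} to a non-compact state space and to perturbed coefficients.

\begin{lemma}\label{lem: linear}
  Let $b$ be regular and $\eta>0$. There exist $\tau\in\N$, $p\in(0,1)$ and $\alpha_0>0$ such that, with $\Lambda(x):=(1+|x|^2)^{\alpha_0}$ and $V:=\Lambda^p$, we have for both signs
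  \begin{equation*}
    \E[V(X_\tau(x))|J_\tau(x)v|^{\pm p}]\leq e^{p(\pm\lambda+\eta/2)\tau}V(x),\qquad x\in\R^k,\;|v|=1.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $U(x):=\log(1+|x|^2)$ and let $\mathcal{L}$ be the generator of~\eqref{eq: sde}. The function $\mathcal{L}U$ is bounded and continuous, $\int\mathcal{L}U\dd\pi=0$, and $\limsup_{|x|\to\infty}\mathcal{L}U(x)<0$. Choose $\alpha_0$ so large that $Q_\pm:=\pm Q+\alpha_0\mathcal{L}U\leq-|\lambda|$ outside a compact set. By It\^o's formula,
  \begin{equation*}
    H_t:=\pm\log|J_t(x)v|+\alpha_0(U(X_t(x))-U(x))
  \end{equation*}
  is the time integral of $Q_\pm$ along the projective process plus a stochastic integral with bounded integrand.

  Consider the expected occupation measures $\nu_n$ of the projective process up to times $\tau_n\to\infty$, for arbitrary starting points. Since $U(X_t(x))-U(x)$ is bounded in $L^2$ uniformly in $x$, the semigroup preserves the continuous functions vanishing at infinity. Every vague limit point of $(\nu_n)$ is therefore invariant, and so equals $\beta\nu$ for some $\beta\in[0,1]$. As $Q_\pm+|\lambda|$ is non-positive outside a compact set, along the corresponding subsequence
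  \begin{equation*}
    \limsup_{n\to\infty}\int(Q_\pm+|\lambda|)\dd\nu_n\leq\beta(\pm\lambda+|\lambda|)\leq\pm\lambda+|\lambda|.
  \end{equation*}
  Hence there is $\tau\in\N$ with $\E[H_\tau]\leq(\pm\lambda+\eta/4)\tau$ for all $x$ and $v$. The exponential moments of $|H_\tau|$ are bounded uniformly in $x$ and $v$, so $\E[e^{pH_\tau}]\leq1+p\E[H_\tau]+Cp^2$ for $p\in(0,1)$. It remains to choose $p$ small.
\end{proof}

Given $\tau>0$, $\delta\geq0$ and an admissible drift $b_1$, we call an autonomous SDE with Lipschitz coefficients and solutions $X'_t(y)$ a \emph{$\delta$-perturbation of $b_1$ on $[0,\tau]$} if
\begin{equation*}
  \sup_{y\in\R^k}\E\Big[\sup_{t\leq\tau}|X'_t(y)-X^{b_1}_t(y)|^2\Big]\leq\delta^2.
\end{equation*}

\begin{lemma}\label{lem: nonlinear}
  Let $b,\eta,\tau,p,V$ be as in Lemma~\ref{lem: linear}. There exist $r_0\in(0,1)$ and $C>0$ with the following property. Let $b_1$ be admissible with $\|b_1-b\|_{C^1}\leq r_0$, let $X'$ solve a $\delta$-perturbation of $b_1$ on $[0,\tau]$, and set
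  \begin{equation*}
    V_t:=V(X^{b_1}_t(x)),\qquad R_t:=|X'_t(y)-X^{b_1}_t(x)|+\delta.
  \end{equation*}
  Then, for all $x,y$ with $R_0>0$,
  \begin{align}
    \E[V_\tau R_\tau^{p}]&\leq e^{p(\lambda+\eta)\tau}V_0R_0^{p}+C\delta^pV_0&&\text{if }R_0\leq r_0,\label{eq: plus}\\
    \E[V_\tau R_\tau^{-p}]&\leq e^{-p(\lambda-\eta)\tau}V_0R_0^{-p}+CV_0&&\text{if }R_0\geq\delta/r_0,\label{eq: minus}\\
    \E\Big[\sup_{t\leq\tau}V_tR_t^{\pm p}\Big]&\leq CV_0R_0^{\pm p}.\label{eq: crude}
  \end{align}
\end{lemma}

\begin{proof}
  Let $D_t:=X^{b_1}_t(y)-X^{b_1}_t(x)$ and $F_t:=X'_t(y)-X^{b_1}_t(y)$. Put $N:=1+\sup_{t\leq\tau}|F_t|/\delta$, and $N:=1$ if $\delta=0$. Then $\E[N^2]\leq4$ and
  \begin{equation*}
    N^{-1}(|D_t|+\delta)\leq R_t\leq N(|D_t|+\delta),\qquad t\leq\tau.
  \end{equation*}
  The processes $\log V_t$ and, for $x\neq y$, $\log|D_t|$ are It\^o processes with uniformly bounded coefficients. By H\"older's inequality, $\sup_{t\leq\tau}(V_t/V_0)(R_t/R_0)^{\pm p}$ is thus bounded in $L^{3/2}$, uniformly in all data. This gives~\eqref{eq: crude}.

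  Now suppose $\delta/r_0\leq R_0\leq r_0$, so that $D_0\neq0$, and let $v:=D_0/|D_0|$. The process $D_t/|D_0|$ solves a linear SDE with bounded coefficients. Since $Db$ and $D\sigma$ are Lipschitz, these coefficients differ from those of the equation for $J_t(x)v$ by $O(r_0)$ in $L^4$. Moreover, $\delta/R_0$, $F_\tau/R_0$ and $X^{b_1}_\tau(x)-X^b_\tau(x)$ are $O(r_0)$ in $L^2$, and $\log V$ is Lipschitz. Therefore
  \begin{equation*}
    \frac{V_\tau}{V_0}\Big(\frac{R_\tau}{R_0}\Big)^{\pm p}-\frac{V(X^b_\tau(x))}{V(x)}|J_\tau(x)v|^{\pm p}\to0\qquad\text{as }r_0\to0,
  \end{equation*}
  in probability and hence in $L^1$, uniformly in all data. For small $r_0$, Lemma~\ref{lem: linear} yields~\eqref{eq: plus} and~\eqref{eq: minus} in this range, even without the last terms. The remaining cases, $R_0<\delta/r_0$ in~\eqref{eq: plus} and $R_0>r_0$ in~\eqref{eq: minus}, follow from~\eqref{eq: crude}.
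\end{proof}

We record a consequence which is classical on compact manifolds, see~\cite{Bax91}.

\begin{corollary}\label{cor: sign}
  Let $b$ be regular. If $\lambda>0$, then $\Delta>0$. If $\lambda<0$, then $\Delta=0$.
\end{corollary}

\begin{proof}
  We use Lemma~\ref{lem: nonlinear} with $\eta=|\lambda|/2$, $b_1=b$, $\delta=0$, $x=0$ and $0<|y|<r_0$. If $\lambda>0$, then~\eqref{eq: minus} and~\eqref{eq: moments} give $\sup_j\E[R_{j\tau}^{-p}]<\infty$, so $\Delta>0$ by (R2). If $\lambda<0$, then $V_{j\tau}R_{j\tau}^p$, stopped when $R_{j\tau}>r_0$, is a supermartingale by~\eqref{eq: plus}. Hence $\P(\sup_jR_{j\tau}>r)\leq(|y|/r)^p$ for $r\leq r_0$. By (R2) and~\eqref{eq: moments}, $2\Delta\leq r^2+C(|y|/r)^{p/2}$. Let $y\to0$ and then $r\to0$.
\end{proof}

The gain of one derivative in~\eqref{eq: cutoff} comes from the following simple form of the It\^o--Tanaka trick, cf.~\cite[Theorem~1.2]{GL22}.

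\begin{lemma}\label{lem: negative norm}
  Let $b_1$ be admissible, and let $b_2=b_1+\frac12a:D^2w+f$ and $\sigma'$ be Lipschitz, where $w\in C^2(\R^k;\R^k)$, $\|D^2w\|_\infty\leq K$ and
  \begin{equation*}
    |w(x)|+(1+|x|)|Dw(x)|+|f(x)|+|\sigma'(x)-\sigma(x)|\leq\delta\leq1,\qquad x\in\R^k.
  \end{equation*}
  Then the SDE with coefficients $b_2,\sigma'$ is a $C\delta$-perturbation of $b_1$ on $[0,\tau]$, where $C$ depends only on $\tau$, $K$, $\sigma$, $|b_1(0)|$ and $\|Db_1\|_\infty$.
\end{lemma}

\begin{proof}
  Let $X'$ be a solution started at $y$, and $a':=\sigma'\sigma'^\top$. By It\^o's formula,
  \begin{equation*}
    \frac12\int_0^t(a':D^2w)(X'_u)\dd u=w(X'_t)-w(y)-\int_0^t(Dw\,b_2)(X'_u)\dd u-\int_0^t(Dw\,\sigma')(X'_u)\dd W_u.
  \end{equation*}
  Since $|Dw\,b_2|+|(a-a'):D^2w|\leq C\delta$, the supremum over $t\leq\tau$ of
  \begin{equation*}
    \Big|\int_0^t(b_2-b_1)(X'_u)\dd u+\int_0^t(\sigma'-\sigma)(X'_u)\dd W_u\Big|
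  \end{equation*}
  has $L^2$-norm at most $C\delta$. The claim follows from Gr\"onwall's inequality.
\end{proof}

\section{Universal approximation property on long time horizons}\label{sec: upper}

In this section, we construct neural SDEs which attain the errors in~\eqref{eq: cutoff}. A \emph{network} with activation function $\rho$ is a finite alternating composition of affine maps and componentwise applications of $\rho$, beginning and ending with an affine map. Its \emph{weights} are the coefficients of the affine maps, biases included. We count input and output coordinates among its neurons.

\begin{definition}\label{def: neural sde}
  A \textup{neural SDE} with Lipschitz activation function $\rho$ consists of a latent dimension $m\in\N$ and networks $\beta,\varsigma,\gamma$ on $\R^{1+m}$ with values in $\R^m$, $\R^{m\times d}$ and $\R^k$, respectively. We identify it with its output
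  \begin{equation*}
    Z_t:=\gamma(t,Y_t),\qquad\text{where}\qquad Y_t=\int_0^t\beta(u,Y_u)\dd u+\int_0^t\varsigma(u,Y_u)\dd W_u.
  \end{equation*}
  It is \textup{plain} if $m=k$, $\gamma(t,y)=y$, and $\beta,\varsigma$ do not depend on time. A \textup{ReLU neural SDE} has $\rho(x)=\max(x,0)$ and rational weights. Its \textup{size} is the number of neurons plus the number of binary digits of the numerators and denominators of all non-zero weights.
\end{definition}

Plain neural SDEs are of the form considered in~\cite{KPT25}. Other initial values of $Y$ can be absorbed into the biases. We write $\Pi_n$ for the projection onto the cube $[-n,n]^k$, which is a ReLU network.

\subsection{Approximation uniformly in time}

The following result requires no regularity in the sense of Definition~\ref{def: regular}.

\begin{theorem}\label{thm: uniform}
  Let $b$ be admissible. For every $\epsilon>0$ there exists a ReLU neural SDE $Z$ such that
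  \begin{equation*}
    \sup_{t\geq0}\E[|X_t-Z_t|^2]\leq\Delta+\epsilon.
  \end{equation*}
  If $\Delta=0$, in particular if $b$ is regular and $\lambda<0$, then $Z$ can be chosen plain.
\end{theorem}

\begin{proof}
  \emph{Step 1.} Choose ReLU networks $\hat b_n,\hat\sigma_n$ with rational weights that are within $1/n$ of $b,\sigma$ on $[-n,n]^k$, and set
  \begin{equation*}
    b^n(x):=\hat b_n(\Pi_nx)-M(x-\Pi_nx),\qquad\sigma^n(x):=\hat\sigma_n(\Pi_nx).
  \end{equation*}
  With $z:=x-\Pi_nx$ we have $\langle z,\Pi_nx\rangle\geq0$, and so
  \begin{equation*}
    \langle b^n(x),x\rangle\leq C+|x|-c|\Pi_nx|^2+C(1+|\Pi_nx|)|z|-M|z|^2.
  \end{equation*}
  For a large fixed $M\in\N$, the $b^n$ therefore satisfy~\eqref{eq: dissipative} and a linear growth bound uniformly in~$n$. The solutions $X^n_t(y)$ of the associated plain neural SDEs satisfy~\eqref{eq: moments} uniformly in~$n$. Since $b$ and $\sigma$ are Lipschitz, Gr\"onwall's inequality gives, for every ball $B$ and $L>0$,
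  \begin{equation}\label{eq: finite time}
    \lim_{n\to\infty}\sup_{y\in B}\E\Big[\sup_{t\leq L}|X^n_t(y)-X_t(y)|^2\Big]=0,
  \end{equation}
  cf.~\cite[Lemma~3.3]{KPT25}. We write $X^n_t:=X^n_t(0)$.

  \emph{Step 2.} Suppose $\Delta=0$. Choose a ball $B\ni0$ with $\P(X_t\notin B)+\P(X^n_t\notin B)\leq\epsilon^2$ for all $t$ and~$n$. Next choose $L$ such that the supremum in~\eqref{eq: synchronization} is at most $\epsilon$ at time $L$, and then $n$ such that the supremum in~\eqref{eq: finite time} is at most $\epsilon$. For $t\leq L$ we have $\E[|X^n_t-X_t|^2]\leq\epsilon$. For $t>L$ we condition at time $t-L$. The event that both processes are then in $B$ contributes at most $4\epsilon$, and its complement at most $C\epsilon$ by the Cauchy--Schwarz inequality. As $C$ does not depend on $\epsilon$, this proves the second claim.

  \emph{Step 3.} For general $\Delta$, extend $W$ to negative times and set $O^j_t:=\int_{-\infty}^te^{-j(t-u)}\dd W_u$. The functions $u\mapsto e^{ju}$, $j\in\N$, are total in $L^2(-\infty,0)$. Hence the variables $O^j_0$ generate the $\sigma$-algebra of the increments of $W$ before time~$0$. Choose $L$ with $\Delta_L^{1/2}\leq\Delta^{1/2}+\epsilon$. There exist $N\in\N$ and a bounded ReLU network $\gamma_0$ with rational weights such that
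  \begin{equation*}
    \|G_{t-L,L}-\gamma_0(O^1_t,\dots,O^N_t)\|_{L^2}\leq\epsilon
  \end{equation*}
  for $t=0$, and thus for all $t$ by stationarity. Let $Y=(Y^1,\dots,Y^N)$ solve $\mathrm{d}Y^j_t=-jY^j_t\dd t+\mathrm{d}W_t$ with $Y_0=0$. Then $Y^j_t-O^j_t\to0$ in $L^2$. By~\eqref{eq: prediction} there is $T_0\in\N$ such that
  \begin{equation*}
    \|X_t-\gamma_0(Y_t)\|_{L^2}\leq\Delta^{1/2}+3\epsilon,\qquad t\geq T_0.
  \end{equation*}

  \emph{Step 4.} By~\eqref{eq: finite time} and~\eqref{eq: moments} there is $n$ with $\|X_t-\Pi_nX^n_t\|_{L^2}\leq\epsilon$ for $t\leq T_0+1$. With $\chi(t):=(t-T_0)^+-(t-T_0-1)^+$, the process $(1-\chi(t))\Pi_nX^n_t+\chi(t)\gamma_0(Y_t)$ is within $\Delta^{1/2}+3\epsilon$ of $X_t$ in $L^2$ for all $t\geq0$. All factors in this expression are bounded, so the products can be replaced by a ReLU network with uniform error $\epsilon$. This gives a ReLU neural SDE with latent state $(X^n,Y)$. Since $\epsilon$ was arbitrary, the first claim follows.
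\end{proof}

\subsection{Quantitative approximation results on growing time intervals}

To benefit from Lemma~\ref{lem: negative norm}, we write the drift in terms of a smoother function and approximate that function.

\begin{lemma}\label{lem: networks}
  Let $b$ be admissible, $\alpha\in(0,1)$ and $\tau>0$. For all large $\ell\in\N$ there is a plain ReLU neural SDE of size at most $\ell^C2^{k\ell}$ whose coefficients $b^\ell,\sigma^\ell$ satisfy
  \begin{equation*}
    |b^\ell(x)|\leq C(1+|x|\wedge\ell),\qquad|\sigma^\ell(x)|\leq C,\qquad x\in\R^k,
  \end{equation*}
  and agree on $[-\ell,\ell]^k$ with those of a $C\ell^22^{-(s+\alpha)\ell}$-perturbation of $b$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
  \emph{Step 1.} Let $h:=2^{-\ell}$, and let $\chi$ be a fixed smooth function with compact support which equals $1$ on $[-1,1]^k$. Then $\|\chi(\cdot/\ell)b\|_{C^s}\leq C\ell$. By Schauder theory on $\R^k$, see~\cite[Section~4.3]{Kry96}, the equation
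  \begin{equation*}
    \tfrac12a:D^2w-w=\chi(\cdot/\ell)b
  \end{equation*}
  has a solution with $\|w\|_{C^{s+1+\alpha}}\leq C\ell$. Let $\phi$ be the $k$-fold tensor product of the cubic B-spline $t\mapsto\frac16\sum_{j=0}^4(-1)^j\binom4j((t+2-j)^+)^3$. It has compact support and Lipschitz second derivatives, and its integer translates sum to one. Define
  \begin{equation*}
    w_h(x):=\sum_{i\in\mathbb{Z}^k}\phi(x/h-i)\,T_iw(x),\qquad\sigma_h(x):=\sum_{i\in\mathbb{Z}^k}\phi(x/h-i)\,T_i\sigma(x),
  \end{equation*}
  where $T_iw$ and $T_i\sigma$ are the Taylor polynomials at $hi$ of degrees $s+1$ and $s$, respectively. By Taylor's theorem,
  \begin{equation*}
    \|D^j(w_h-w)\|_\infty\leq C\ell h^{s+1+\alpha-j},\quad j=0,1,2,\qquad\|\sigma_h-\sigma\|_\infty\leq Ch^{s+1}.
  \end{equation*}
  Hence $b_h:=\frac12(\sigma_h\sigma_h^\top):D^2w_h-w_h$ satisfies
  \begin{equation}\label{eq: spline error}
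    \big|b_h-b-\tfrac12a:D^2(w_h-w)\big|\leq C\ell h^{s+1}\qquad\text{on }[-\ell,\ell]^k.
  \end{equation}

  \emph{Step 2.} On $[-\ell,\ell]^k$, each entry of $w_h$, $D^2w_h$ and $\sigma_h$ is a sum of $O((\ell/h)^k)$ terms. Each term is a coefficient of modulus at most $h^{-C}$ times a product of boundedly many factors $x_j/h-i$ or $(x_j/h-i)^+$, with integers $|i|\leq C\ell/h$. Boundedly many further multiplications give $b_h$.

  By~\cite[Proposition~3]{Yar17}, multiplication on $[-2^N,2^N]^2$ is approximated within $2^{-N}$ by a ReLU network with $O(N)$ neurons and weights. In that construction the weights are dyadic with $O(N)$ digits. We take $N$ to be a large multiple of $\ell$, round all coefficients to multiples of $2^{-N}$, and replace every multiplication by this network. Passing values through layers by means of $x=x^+-(-x)^+$ costs a further factor polynomial in~$\ell$. After precomposing with $\Pi_\ell$, we obtain networks $b^\ell,\sigma^\ell$ of size at most $\ell^C2^{k\ell}$ which are within $h^{s+1}$ of $b_h,\sigma_h$ on $[-\ell,\ell]^k$. For large $\ell$ they are within $1$ of $b\circ\Pi_\ell$ and $\sigma\circ\Pi_\ell$ everywhere, which gives the growth bounds.

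  \emph{Step 3.} Set
  \begin{equation*}
    \tilde w:=\chi(\cdot/\ell)(w_h-w),\qquad f:=\big(b^\ell-b-\tfrac12a:D^2\tilde w\big)\circ\Pi_\ell,\qquad\sigma':=\sigma+(\sigma^\ell-\sigma)\circ\Pi_\ell.
  \end{equation*}
  The functions $b+\frac12a:D^2\tilde w+f$ and $\sigma'$ are Lipschitz and agree with $b^\ell$ and $\sigma^\ell$ on $[-\ell,\ell]^k$. By Step~1 and~\eqref{eq: spline error}, Lemma~\ref{lem: negative norm} applies to them with $K=1$ and $\delta=C\ell^2h^{s+\alpha}$.
\end{proof}

\begin{theorem}\label{thm: horizon}
  Let $b$ be regular and let $A>0$ satisfy $Ak\lambda<s+1$. For all large $n$ there is a plain ReLU neural SDE $Z^n$ of size at most $n$, whose coefficients obey a linear growth bound independent of $n$, such that
  \begin{equation*}
    \lim_{n\to\infty}\E\Big[\sup_{t\leq A\log n}|X_t-Z^n_t|^2\Big]=0.
  \end{equation*}
\end{theorem}

\begin{proof}
  Choose $\kappa>Ak\log2$, $\alpha\in(0,1)$ and $\eta>0$ with $\kappa(\lambda^++\eta)<(s+\alpha)\log2$, and take $\tau,p,V,r_0$ from Lemma~\ref{lem: nonlinear}. Let $Z^n$ be given by Lemma~\ref{lem: networks} for the largest $\ell$ with $\ell^C2^{k\ell}\leq n$. Then $A\log n\leq\kappa\ell$ for large $n$. Let $X'$ solve the associated $\delta$-perturbation with $X'_0=0$, where $\delta=C\ell^22^{-(s+\alpha)\ell}$, and let $R_t:=|X'_t-X_t|+\delta$.

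  Define $\xi:=\inf\{j:R_{j\tau}>r_0\}$ and $u_j:=\E[V(X_{j\tau})R_{j\tau}^p\1_{\{\xi\geq j\}}]$. By~\eqref{eq: plus} and~\eqref{eq: moments}, we have $u_0=\delta^p$ and $u_{j+1}\leq e^{p(\lambda^++\eta)\tau}u_j+C\delta^p$. Hence $u_j\leq Ce^{-c\ell}$ for $j\tau\leq\kappa\ell$. Let $1/\ell\leq r_0$. If $[j\tau,(j+1)\tau]$ is the first of these intervals on which $R$ exceeds $1/\ell$, then $\xi\geq j$. So~\eqref{eq: crude} yields
  \begin{equation*}
    \P\Big(\sup_{t\leq\kappa\ell}R_t>1/\ell\Big)\leq C\ell^p\sum_{j\tau\leq\kappa\ell}u_j\leq C\ell^{p+1}e^{-c\ell}.
  \end{equation*}
  By~\eqref{eq: moments}, $\P(\sup_{t\leq\kappa\ell}|X_t|>\ell-1)\leq C_q\ell^{1-q}$ for every $q$. Outside these two events, $X'$ stays in $[-\ell,\ell]^k$ up to time $\kappa\ell$. It then equals $Z^n$ by local pathwise uniqueness, and the error is at most $1/\ell$. Finally, $\sup_{t\leq\kappa\ell}(|X_t|+|Z^n_t|)$ has $L^4$-norm $O(\ell^2)$. The Cauchy--Schwarz inequality with large $q$ concludes the proof.
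\end{proof}

\section{Lower bounds for the approximation by neural SDEs}\label{sec: lower}

In this section, we show that Theorems~\ref{thm: uniform} and~\ref{thm: horizon} are optimal for almost every regular drift with $\lambda>0$. Some drifts have to be excluded, since $X$ may itself be a neural SDE. We start by specifying the null sets.

\medskip

Fix a non-zero smooth function $\psi$ with compact support in $(0,1)^k$, and let $\mathbf{e}$ be the first coordinate vector. For $\ell\in\N$ let $I_\ell:=\{0,\dots,2^\ell-1\}^k$ and $\delta_\ell:=\ell^{-2}2^{-(s+1)\ell}$. We equip the compact space $\Theta:=\prod_{\ell\in\N}\{0,1\}^{I_\ell}$ with the fair coin-tossing measure $\mu$, and define for $\theta\in\Theta$
\begin{equation*}
  u^\theta_\ell(x):=2^{-\ell}\sum_{i\in I_\ell}\theta_{\ell,i}\,\psi(2^\ell x-i),\qquad f^\theta:=\sum_{\ell\in\N}\frac{\delta_\ell}{2}(a:D^2u^\theta_\ell)\,\mathbf{e}.
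\end{equation*}
The $\ell$-th summand has $C^s$-norm at most $C\ell^{-2}$. Thus $f^\theta$ is supported in the unit cube and depends continuously on $\theta$ in the $C^s$-norm.

\begin{definition}\label{def: ae}
  A statement holds for \textup{almost every drift} if, for every admissible $b_0$, it holds for $b^\theta:=b_0+f^\theta$ for $\mu$-almost every $\theta$.
\end{definition}

This follows the idea of prevalence~\cite{HSY92}. Every neighborhood of $\theta=0$ has positive measure, so such a statement holds on a $C^s$-dense set of admissible drifts. From now on we fix $b_0$ and write $X^\theta:=X^{b^\theta}$. The bound~\eqref{eq: moments} is uniform in $\theta$. We call $\theta$ and $\theta'$ \emph{$\ell$-separated} if they agree at all levels other than $\ell$ and differ in at least a quarter of the $2^{k\ell}$ coordinates of level~$\ell$.

\subsection{Separation of solutions}

We first show that a fine oscillation of the drift acts on the difference of two solutions like an independent noise of size $\delta_\ell$. We use the following stable limit theorem, see~\cite{Roo80} and~\cite[Theorem~IX.7.3]{JS03}. Let $N^n$ be continuous square integrable martingales on $[0,1]$ in the filtration of $W$, starting at zero. Suppose that $\langle N^n,W^j\rangle_t\to0$ and $\langle N^n\rangle_t\to\Sigma_t$ in probability for all $j$ and $t$, with $\Sigma$ continuous. Then $N^n_1$ converges stably in law to $\Sigma_1^{1/2}\mathcal{N}$, where $\mathcal{N}$ is standard normal and independent of~$W$.

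\begin{lemma}\label{lem: escape}
  Let $K>0$, let $B$ be a closed ball, and let $\Lambda\colon\R^k\to[1,\infty)$ be continuous. There exist $c>0$ and $\ell_0$ such that
  \begin{equation*}
    \P\big(|X^{\theta'}_1(y)-X^\theta_1(x)|>K\delta_\ell\Lambda(X^\theta_1(x))\big)\geq c
  \end{equation*}
  whenever $\ell\geq\ell_0$, $\theta$ and $\theta'$ are $\ell$-separated, $x\in B$ and $|y-x|\leq K\delta_\ell\Lambda(x)$.
\end{lemma}

\begin{proof}
  \emph{Step 1.} Otherwise there are such data $\ell_n\to\infty$, $\theta_n,\theta'_n,x_n,y_n$ for which the probabilities tend to zero. Passing to a subsequence, we may assume that $\theta_n,\theta'_n\to\bar\theta$, $x_n\to x$ and $(y_n-x_n)/\delta_{\ell_n}\to z$. Then $X^n:=X^{\theta_n}(x_n)$ and $\hat X^n:=X^{\theta'_n}(y_n)$ converge to $\bar X:=X^{\bar\theta}(x)$ uniformly on $[0,1]$ in every $L^q$.

  Let $u_n:=u^{\theta'_n}_{\ell_n}-u^{\theta_n}_{\ell_n}$. These functions are supported in the unit cube and tend to zero uniformly. Their gradients are uniformly bounded, so $\nabla u_n\to0$ weak-$*$ in $L^\infty$. Separation gives $\int|\nabla u_n|^2\geq\frac14\int|\nabla\psi|^2$. Along a further subsequence, $|\sigma^\top\nabla u_n|^2$ therefore converges weak-$*$ to a function $\bar q\geq0$ with $\int\bar q>0$.

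  \emph{Step 2.} Let $f_n$ be uniformly bounded Borel functions supported in the unit cube with $f_n\to f$ weak-$*$, and let $H$ be a continuous process. We claim that
  \begin{equation}\label{eq: averaging}
    \int_0^tH_uf_n(\hat X^n_u)\dd u\to\int_0^tH_uf(\bar X_u)\dd u\qquad\text{in probability},\quad t\in[0,1].
  \end{equation}
  Approximating $H$ by step processes, we may assume $H=1$. By linearity it suffices to treat the cases $f=0$ and $f_n=f$. Let $P^n$ and $\bar P$ be the semigroups of $\hat X^n$ and $\bar X$. The drifts converge uniformly and $a\geq cI$, so by Girsanov's theorem $P^n_u(y,\cdot)-\bar P_u(y,\cdot)\to0$ in total variation, uniformly in $y$. Recall that $\bar P_u(y,\cdot)$ has a density and is continuous in $y$ in total variation.

  If $f=0$, it follows that $P^n_uf_n\to0$ locally uniformly for every $u>0$. Hence the second moment of the left-hand side of~\eqref{eq: averaging}, which equals
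  \begin{equation*}
    2\int_0^t\int_u^t\E\big[f_n(\hat X^n_u)\,(P^n_{u'-u}f_n)(\hat X^n_u)\big]\dd u'\dd u,
  \end{equation*}
  tends to zero. If $f_n=f$, we use that $\hat X^n_u\to\bar X_u$ in probability and that the laws converge in total variation for $u>0$. Approximating $f$ by bounded continuous functions in $L^1$ of the law of $\bar X_u$ gives $f(\hat X^n_u)\to f(\bar X_u)$ in $L^1$. This proves~\eqref{eq: averaging}.

  \emph{Step 3.} Let $S^n:=(\hat X^n-X^n)/\delta_{\ell_n}$ and $\tilde S^n:=S^n-u_n(\hat X^n)\mathbf{e}$. We have $b^{\theta'_n}-b^{\theta_n}=\frac12\delta_{\ell_n}(a:D^2u_n)\mathbf{e}$. It\^o's formula for $u_n(\hat X^n)$ therefore yields
  \begin{equation*}
    \mathrm{d}\tilde S^n_t=(A^n_tS^n_t-\varphi^n_t\mathbf{e})\dd t+\sum_{j=1}^d(B^{n,j}_tS^n_t-\zeta^{n,j}_t\mathbf{e})\dd W^j_t,
  \end{equation*}
  where $\varphi^n:=\langle\nabla u_n,b^{\theta'_n}\rangle(\hat X^n)$ and $\zeta^{n,j}:=\langle\nabla u_n,\sigma_j\rangle(\hat X^n)$, and $A^n$, $B^{n,j}$ are the averages of $Db^{\theta_n}$, $D\sigma_j$ over the segment from $X^n$ to $\hat X^n$. All these coefficients are uniformly bounded, so $\sup_{t\leq1}|S^n_t|$ is bounded in $L^4$. Consequently, $A^nS^n-Db^{\bar\theta}(\bar X)\tilde S^n$ and $B^{n,j}S^n-D\sigma_j(\bar X)\tilde S^n$ tend to zero in $L^2([0,1]\times\Omega)$.

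  Let $\Gamma_t$ be the inverse of the Jacobian of $X^{\bar\theta}_t$ at $x$. By the product rule,
  \begin{equation*}
    \Gamma_1S^n_1=z-\sum_j\int_0^1\Gamma_t\mathbf{e}\,\zeta^{n,j}_t\dd W^j_t+\int_0^1\Gamma_t\Big(\sum_jD\sigma_j(\bar X_t)\mathbf{e}\,\zeta^{n,j}_t-\mathbf{e}\,\varphi^n_t\Big)\dd t+o(1)
  \end{equation*}
  in probability. The last integral tends to zero by~\eqref{eq: averaging}.

  \emph{Step 4.} Since $\Gamma_t\mathbf{e}\neq0$ and the law of $\bar X_t$ is equivalent to the Lebesgue measure, there is a coordinate $i$ for which $\Sigma_t:=\int_0^t(\Gamma_u\mathbf{e})_i^2\,\bar q(\bar X_u)\dd u$ satisfies $\P(\Sigma_1>0)>0$. By~\eqref{eq: averaging}, the stable limit theorem applies to $N^n:=\sum_j\int_0^\cdot(\Gamma_t\mathbf{e})_i\,\zeta^{n,j}_t\dd W^j_t$. As $|(\Gamma_1S^n_1)_i|\leq|\Gamma_1||S^n_1|$, the portmanteau theorem gives
  \begin{equation*}
    \liminf_{n\to\infty}\P\big(|S^n_1|>K\Lambda(X^n_1)\big)\geq\P\big(|z_i-\Sigma_1^{1/2}\mathcal{N}|>K|\Gamma_1|\Lambda(\bar X_1)\big)>0.
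  \end{equation*}
  This contradicts the choice of the sequence.
\end{proof}

The flow amplifies this small difference at the rate $\lambda$, until the two solutions are as far apart as two solutions started from independent initial values.

\begin{proposition}\label{prop: separation}
  Let $b=b^{\bar\theta}$ be regular, let $\kappa>0$ satisfy $\kappa\lambda(b)>(s+1)\log2$, and let $0<D<\Delta(b)$. There exist an open neighborhood $\cU$ of $\bar\theta$ and $\ell_0$ such that
  \begin{equation*}
    \E[|X^\theta_t-X^{\theta'}_t|^2]\geq2D,\qquad t\in[\kappa\ell,\kappa(\ell+1)],
  \end{equation*}
  for all $\ell\geq\ell_0$ and all $\ell$-separated $\theta,\theta'\in\cU$.
\end{proposition}

\begin{proof}
  Choose $\eta>0$ with $\kappa(\lambda-\eta)>(s+1)\log2$, and take $\tau,p,\Lambda,V,r_0$ from Lemmas~\ref{lem: linear} and~\ref{lem: nonlinear}. Fix $D'\in(D,\Delta)$ and $\epsilon>0$ with $(1-4\epsilon)D'\geq D$. We consider $\ell$-separated $\theta,\theta'$ with $\|b^\theta-b\|_{C^1}<r_0$, and all constants below are uniform in $\ell,\theta,\theta'$. By Lemma~\ref{lem: negative norm}, for large $\ell$ the process $X^{\theta'}$ solves a $\delta$-perturbation of $b^\theta$ on $[0,\tau]$ with $\delta=C_1\delta_\ell$. Let $R_t:=|X^{\theta'}_t-X^\theta_t|+\delta$.

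  \emph{Step 1.} Choose $K>C_1/r_0$ with $(C_1/(r_0K))^p\leq\epsilon/2$, and a closed ball $B$ with $\P(X^\theta_t\notin B)\leq\epsilon/4$ for all $t$ and all $\theta\in\Theta$. Let
  \begin{equation*}
    \zeta:=\inf\{j\in\N:|X^{\theta'}_j-X^\theta_j|>K\delta_\ell\Lambda(X^\theta_j)\}.
  \end{equation*}
  For any $N\in\N$, Markov's inequality shows that, with probability at least $1-\epsilon/2$, the process $X^\theta$ is in $B$ at no fewer than half of the times $0,\dots,N-1$. By Lemma~\ref{lem: escape}, each such visit at a time $j<\zeta$ is followed by $\zeta=j+1$ with conditional probability at least $c$. Hence $\P(\zeta>N)\leq\epsilon/2+(1-c)^{N/2}$ for $\ell$ large. We fix $N$ such that this bound is at most $\epsilon$.

  \emph{Step 2.} On $\{\zeta\leq N\}$ define
  \begin{equation*}
    \Phi_j:=V(X^\theta_{\zeta+j\tau})R_{\zeta+j\tau}^{-p},\qquad\xi:=\inf\{j\geq0:R_{\zeta+j\tau}<\delta/r_0\},
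  \end{equation*}
  and put $\Phi_j:=0$, $\xi:=\infty$ otherwise. Then $\Phi_0\leq(K\delta_\ell)^{-p}$. By~\eqref{eq: moments}, $\E[V(X^\theta_{\zeta+j\tau})\1_{\{\zeta\leq N\}}]\leq CN$ for all $j$. With $\vartheta:=e^{-p(\lambda-\eta)\tau}<1$, the Markov property and~\eqref{eq: minus} give
  \begin{equation*}
    \E[\Phi_{j+1}\1_{\{\xi>j\}}]\leq\vartheta\,\E[\Phi_j\1_{\{\xi>j\}}]+C_2.
  \end{equation*}
  It follows that
  \begin{equation}\label{eq: two bounds}
    \E[\Phi_{j\wedge\xi}]\leq(K\delta_\ell)^{-p}+C_2j,\qquad\E[\Phi_j\1_{\{\xi\geq j\}}]\leq\vartheta^j(K\delta_\ell)^{-p}+\frac{C_2}{1-\vartheta}.
  \end{equation}
  Since $\Phi_\xi\geq(r_0/\delta)^p$ on $\{\xi<\infty\}$, the first bound implies, for $\ell$ large,
  \begin{equation*}
    \P(\xi\leq\kappa(\ell+1))\leq\frac\epsilon2+C_2\kappa(\ell+1)(\delta/r_0)^p\leq\epsilon.
  \end{equation*}

  \emph{Step 3.} Let $L>0$ and $t\in[\kappa\ell-L,\kappa(\ell+1)]$, and put $j_i:=\lfloor(t-i)/\tau\rfloor$ for $i\leq N$. By the choice of $\eta$, we have $\vartheta^{j_i}\delta_\ell^{-p}\to0$ as $\ell\to\infty$, uniformly in $t$ and $i$. So~\eqref{eq: crude} and the second bound in~\eqref{eq: two bounds} yield
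  \begin{equation*}
    \sum_{i=1}^N\E[R_t^{-p}\1_{\{\zeta=i,\,\xi>j_i\}}]\leq C\sum_{i=1}^N\E[\Phi_{j_i}\1_{\{\xi\geq j_i\}}]\leq C_3
  \end{equation*}
  for $\ell\geq\ell_0(L)$, where $C_3$ does not depend on $L$. Choose $r>0$ with $C_3(2r)^p\leq\epsilon$. Enlarging $\ell_0(L)$ so that $\delta\leq r$, we obtain $\P(|X^{\theta'}_t-X^\theta_t|\leq r)\leq3\epsilon$. Thus the compact set $\mathcal{K}:=\{(x,y)\in B\times B:|x-y|\geq r\}\subset\cM$, which does not depend on $L$, satisfies
  \begin{equation}\label{eq: compact}
    \P\big((X^\theta_t,X^{\theta'}_t)\in\mathcal{K}\big)\geq1-4\epsilon,\qquad t\in[\kappa\ell-L,\kappa(\ell+1)],\quad\ell\geq\ell_0(L).
  \end{equation}

  \emph{Step 4.} By (R2) we can fix $L$ with $\inf_{(x,y)\in\mathcal{K}}\E[|X^b_L(x)-X^b_L(y)|^2]>2D'$. Solutions depend continuously on the drift, uniformly in the initial value. Hence $\E[|X^\theta_L(x)-X^{\theta'}_L(y)|^2]\geq2D'$ on $\mathcal{K}$ for all $\theta,\theta'$ in a sufficiently small neighborhood $\cU$ of $\bar\theta$. Conditioning at time $t-L$ and using~\eqref{eq: compact} gives the lower bound $2D'(1-4\epsilon)\geq2D$.
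\end{proof}

\subsection{Optimal horizon and optimal error}

A ball of squared radius less than $D$ in a Hilbert space contains only boundedly many points at mutual squared distance $2D$. This turns Proposition~\ref{prop: separation} into a lower bound for any sufficiently small class of models.

\begin{proposition}\label{prop: counting}
  Let $c_*>0$, and let $\cZ_j\subset L^2(\Omega;\R^k)$, $j\in\N$, be finite sets with $\log|\cZ_j|\leq e^{c_*j}$ for all large~$j$. For almost every drift $b$ the following holds: if $b$ is regular and $k\lambda>(s+1)c_*$, then
  \begin{equation*}
    \liminf_{j\to\infty}\min_{Z\in\cZ_j}\E[|X_j-Z|^2]\geq\Delta.
  \end{equation*}
\end{proposition}

\begin{proof}
  Fix rationals $\kappa\in(0,k\log2/c_*)$ and $D>\epsilon>0$. Consider the set of all $\theta$ such that $b^\theta$ is regular, $\kappa\lambda(b^\theta)>(s+1)\log2$ and $\Delta(b^\theta)>D$. Since $\Theta$ is second countable, this set is covered by countably many neighborhoods $\cU$ from Proposition~\ref{prop: separation}. Fix one of them. For large $j$ and $Z\in\cZ_j$, let $\ell:=\lfloor j/\kappa\rfloor$ and consider the open set
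  \begin{equation*}
    E_{j,Z}:=\{\theta\in\cU:\E[|X^\theta_j-Z|^2]<D-\epsilon\}.
  \end{equation*}
  If $\theta^1,\dots,\theta^N\in E_{j,Z}$ are pairwise $\ell$-separated, then
  \begin{equation*}
    2DN(N-1)\leq\sum_{i,i'=1}^N\E[|X^{\theta^i}_j-X^{\theta^{i'}}_j|^2]\leq2N\sum_{i=1}^N\E[|X^{\theta^i}_j-Z|^2]\leq2N^2(D-\epsilon),
  \end{equation*}
  that is, $N\leq D/\epsilon$. Now fix the coordinates at all levels other than $\ell$, and take a maximal separated family in the resulting section of $E_{j,Z}$. It shows that the section is covered by at most $D/\epsilon$ Hamming balls of radius $2^{k\ell}/4$. By Hoeffding's inequality each ball has measure at most $\exp(-2^{k\ell}/8)$. Hence, by Fubini's theorem,
  \begin{equation*}
    \mu\Big(\bigcup_{Z\in\cZ_j}E_{j,Z}\Big)\leq\frac D\epsilon\exp\big(e^{c_*j}-2^{-k-3}2^{kj/\kappa}\big),
  \end{equation*}
  which is summable in $j$. By the Borel--Cantelli lemma, the limit inferior in question is at least $D-\epsilon$ for almost every $\theta\in\cU$.

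  We discard the null sets for all $\cU,\kappa,D,\epsilon$. If $k\lambda>(s+1)c_*$, there is a rational $\kappa$ strictly between $(s+1)\log2/\lambda$ and $k\log2/c_*$, and $\Delta>0$ by Corollary~\ref{cor: sign}. Letting $D\uparrow\Delta$ and $\epsilon\downarrow0$ concludes the proof.
\end{proof}

Recall that $e_n(t)$ is the minimum of $\E[|X_t-Z_t|^2]$ over all ReLU neural SDEs $Z$ of size at most~$n$. Together with Theorem~\ref{thm: horizon}, the first part of the next theorem proves~\eqref{eq: cutoff}.

\begin{theorem}\label{thm: lower bound}
  Let $\rho\colon\R\to\R$ be Lipschitz continuous. For almost every drift $b$ the following holds. If $b$ is regular and $\lambda>0$, then $\Delta>0$ and:
  \begin{enumerate}
    \item[(i)] for every $A>\frac{s+1}{k\lambda}$,
    \begin{equation*}
      \lim_{n\to\infty}\;\sup_{j\in\N,\;j\geq A\log n}|e_n(j)-\Delta|=0;
    \end{equation*}
    \item[(ii)] every neural SDE $Z$ with activation function $\rho$, of any latent dimension and with arbitrary real weights, satisfies
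    \begin{equation*}
      \liminf_{\N\ni j\to\infty}\E[|X_j-Z_j|^2]\geq\Delta.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) Theorem~\ref{thm: uniform} gives $\limsup_n\sup_te_n(t)\leq\Delta$. For the lower bound, note that a ReLU neural SDE of size at most $n\geq2$ is specified by its layer widths and by the positions, signs and digits of its non-zero weights. So there are at most $\exp(Cn\log n)$ of them. For all rationals $0<c'<c_*$, we apply Proposition~\ref{prop: counting} to the set $\cZ_j$ of outputs at time $j$ of the ReLU neural SDEs of size at most $e^{c'j}$. Given $b$ and $A$, choose $1/A<c'<c_*<k\lambda/(s+1)$. Then $j\geq A\log n$ implies $n\leq e^{c'j}$, and the claim follows.

  (ii) For $M\in\N$, consider the neural SDEs with at most $M$ neurons and with weights in $[-M,M]$. They have finitely many architectures, and their networks have a common Lipschitz constant and a common linear growth bound. By induction over the layers, changing each weight by at most $\epsilon$ within $[-M,M]$ changes the value of a network at $(t,y)$ by at most $C_M\epsilon(1+t+|y|)$. By Gr\"onwall's inequality, the output at time $t$ then changes by at most $\epsilon e^{C_M(1+t)}$ in $L^2$, after enlarging $C_M$.

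  Let $\cZ_j$ consist of the outputs at time $j$ for weights on a grid of mesh $e^{-(C_M+1)(1+j)}$. Then $\log|\cZ_j|=O(j)$, and the output at time $j$ of every neural SDE under consideration is within $e^{-j}$ of $\cZ_j$ in $L^2$. It remains to apply Proposition~\ref{prop: counting} for all $M\in\N$ and all rational $c_*>0$.
\end{proof}

We restate these results in terms of the required size. Let $n(T,\epsilon)$ be the smallest size of a ReLU neural SDE $Z$ with $\sup_{t\leq T}\E[|X_t-Z_t|^2]\leq\epsilon$.

\begin{corollary}\label{cor: size}
  For almost every drift $b$ the following holds, provided that $b$ is regular.
  \begin{enumerate}
    \item[(i)] If $\lambda\neq0$, then the infimum over all ReLU neural SDEs satisfies
    \begin{equation*}
      \inf_Z\,\sup_{t\geq0}\E[|X_t-Z_t|^2]=\Delta,
    \end{equation*}
    and it vanishes if and only if $\lambda<0$.
    \item[(ii)] If $\epsilon>\Delta$, then $n(T,\epsilon)$ is bounded in $T$. If $0<\epsilon<\Delta$, then
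    \begin{equation*}
      \lim_{T\to\infty}\frac1T\log n(T,\epsilon)=\frac{k\lambda}{s+1}.
    \end{equation*}
  \end{enumerate}
\end{corollary}

\begin{proof}
  Part (i) and the first claim of (ii) follow from Corollary~\ref{cor: sign} and Theorems~\ref{thm: uniform} and~\ref{thm: lower bound}. If $0<\epsilon<\Delta$, then $\lambda\geq0$. Theorem~\ref{thm: horizon} gives $n(T,\epsilon)\leq\lceil e^{T/A}\rceil$ for large $T$ whenever $Ak\lambda<s+1$. If $Ak\lambda>s+1$, then Theorem~\ref{thm: lower bound}~(i) with $j=\lfloor T\rfloor$ gives $n(T,\epsilon)>e^{\lfloor T\rfloor/A}$ for large $T$.
\end{proof}

\begin{remark}
  Proposition~\ref{prop: counting} uses neither adaptedness nor the Markov property of the models. The horizon $\frac{s+1}{k\lambda}\log n$ is therefore optimal for any fixed family of models described by $n^{1+o(1)}$ bits, including models with delay or with additional noise. Plain neural SDEs attain it under a linear growth constraint.
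\end{remark}

\begin{remark}
  The exact rate in Corollary~\ref{cor: size}~(ii) is proved for weights of finite precision. For real weights we prove only the infinite-horizon bound of Theorem~\ref{thm: lower bound}~(ii). For $\lambda=0$, Theorem~\ref{thm: horizon} shows that $n(T,\epsilon)$ grows subexponentially, but we do not decide whether $\Delta=0$. On compact manifolds this holds under non-degeneracy assumptions, see~\cite{Bax91}.
\end{remark}

\end{document}
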